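# When Does the Best Rebalanced Portfolio Improve with Trading Frequency?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the best constant rebalanced portfolio always benefits from more frequent trading when trading is free. The answer has three parts:

1. **Independent returns:** more frequent trading is at least as good in every i.i.d. market if and only if the investor's relative risk aversion is at most 1. The boundary case, logarithmic utility, proves two conjectures of Hsieh, Barmish and Gubner. Every higher risk aversion admits a market in which trading every three days beats trading every two.
2. **Geometric Brownian Motion (GBM):** here the threshold disappears. For every risk aversion, any number of stocks and any correlations, optimal performance increases strictly with the frequency, unless holding a single stock is optimal.
3. **Hindsight:** the benchmark used to define regret behaves differently. We compute its expected log-wealth under GBM with $T$ trading periods, up to $o(1/T)$. Already for three independent, identically distributed stocks it can peak at a finite frequency.

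## 1 Introduction

Hazan and Kale [HK15] gave a portfolio selection algorithm whose regret against the best constant rebalanced portfolio (CRP) does not grow with the trading frequency in the GBM model. As they point out, this is a reason to trade often only if the best CRP itself gains from doing so. They prove that the smallest variance of a CRP on two independent driftless stocks falls with the frequency. Their experiment on twenty stocks, however, showed no consistent trend in the wealth of the best CRP.

We ask for which investors and markets the best CRP improves with frequency, and whether it matters when "best" is decided.

**Best in advance:** An investor who knows the law of the returns chooses the CRP with the highest expected utility. Trading every two days is then at least as good as trading every four, because the faster trader can imitate the slower one. Two days cannot be compared with three in this way, nor $T+1$ trades a year with $T$. We show that the comparison holds in every i.i.d. market for investors who are no more risk averse than the logarithmic one, and can fail for all others. Under GBM it holds at every risk aversion.

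**Best in hindsight:** Regret [Cov91] is measured against the CRP chosen after the prices are seen. This portfolio profits from rebalancing, but also from fitting the noise in the realized covariance of the returns. Frequent trading reduces that noise. The two effects are both of order $1/T$, and either can prevail. A backtest of the best CRP can therefore favor a finite frequency, even on average, in a market where every investor above prefers to trade faster.

### 1.1 Techniques and Relation to Earlier Work

For logarithmic utility, Hsieh, Barmish and Gubner [HBG18] conjectured that the optimal growth rate of a repeated bet is non-increasing in the holding period. They also conjectured that it is constant only if staking everything is optimal. They solved the even-money coin-flipping game, and later showed that a dominant stock makes the rate constant [HGB18] and that period 1 is best [HBG19]. The corresponding quantity in sequential testing is known to be superadditive in the block length [RR26, DS26], which is the imitation argument above. Under GBM, the cost of infrequent trading has been studied numerically and through asymptotic expansions [Rog01, KL10, ELM18]. We know of no earlier general comparison of arbitrary holding periods, and of no work identifying the role of risk aversion. The best CRP in hindsight under continuous trading is treated in [Jam92, OC98], and we find the first correction for discrete trading.

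Our first proof works with dual certificates. It builds a certificate for $k+1$ days as a geometric mean of the certificates for all subsets of $k$ days, and verifies it with the Loomis–Whitney inequality [LW49, Fin92]. Leaving out one variable at a time is familiar from the monotonicity of entropy [ABBN04].

Above risk aversion 1 this argument fails. For GBM we instead derive an exact identity for the effect of the holding period (Lemma 10). It uses Föllmer's entropy formula [Föl85, Leh13], in the way that [ELS20] express the deficit in the logarithmic Sobolev inequality. The identity then has a positive and a negative term, which we compare using the Brascamp–Lieb inequality [BL76]. This last step (Lemma 11) is a finitely supported version of a variance contraction bound of Gu, Shi and Tian [GST26], and we include its proof.

### 1.2 The model and the results

**Independent returns.** The daily price relatives $r_1,r_2,\ldots\in\mathbb R^n_+$ are i.i.d., with arbitrary dependence between stocks. Over $k$ days stock $i$ returns $R_k(i)=\prod_{t\le k}r_t(i)$. A portfolio $x$ in the simplex $\Delta_n$, left untouched, returns $x\cdot R_k$.

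Fix a relative risk aversion $\gamma>0$, and write $\beta=1-\gamma$ throughout. The logarithm of the certainty equivalent of a random wealth $S$ is
$$U_\gamma(S)=\tfrac1\beta\log \mathbf E[S^\beta]\quad(\gamma\ne1),\qquad U_1(S)=\mathbf E[\log S].$$
We assume that for each $k$, $\|R_k\|_1>0$ almost surely and $U_\gamma(\|R_k\|_1)$ is finite. The performance per day of the best CRP with holding period $k$ is
$$g_\gamma(k)=\frac1k\max_{x\in\Delta_n}U_\gamma(x\cdot R_k).$$
By independence, no adaptive strategy with the same trading dates does better. We call a stock *dominant* (for $\gamma$) if holding it alone is optimal for $k=1$.

**Theorem 1.**

1. *Let $0<\gamma\le1$. In every i.i.d. market, $g_\gamma$ is constant if some stock is dominant. Otherwise $g_\gamma(k+1)<g_\gamma(k)$ for all $k\geq 1$.*
2. *For every $\gamma>1$ there is an i.i.d. market, consisting of cash and one stock, in which $g_\gamma(3)>g_\gamma(2)$.*

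For $\gamma=1$, with cash and one bet of positive expected gain, part 1 gives Conjectures 1 and 2 of [HBG18]. Part 1 also compares $T$ with $T+1$ trades a year when the log-prices form a Lévy process: let a "day" be $1/(T(T+1))$ years.

**Geometric Brownian Motion.** Let $W$ be a standard Brownian motion in $\mathbb R^d$. Stock $i$ has drift $\mu_i$ and volatility vector $a_i\in\mathbb R^d$, so over a period of length $h$ it returns
$$R_h(i)=\exp\big((\mu_i-\tfrac12\|a_i\|^2)h+a_i\cdot W_h\big).$$
Cash and singular covariances are allowed. Define $g_\gamma(h)$ as above, for all real $h>0$.

**Theorem 2.** *In the GBM model, for every $\gamma>0$, the function $g_\gamma$ is constant if some stock is dominant, and strictly decreasing on $(0,\infty)$ otherwise.*

The case $\gamma=1$ has a consequence for online algorithms, in line with the experiments of [AHKS06].

**Corollary 3.** *In either model, the almost sure long-run growth rate of any algorithm with sublinear regret is a non-increasing function of its holding period. It is strictly decreasing unless a stock is dominant for $\gamma=1$.*

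**The best CRP in hindsight.** In the GBM model, divide one year into $T$ equal periods with price relatives $r_1,\dots,r_T$. Assume now that $a_1,\dots,a_n$ are affinely independent, as they are when the covariance is nonsingular. Put
$$m(x)=\sum_ix_ia_i,\qquad C(x)=\sum_ix_ia_ia_i^\top-m(x)m(x)^\top .$$
The log-wealth of the CRP $x$ and its continuous-trading limit are
$$\Phi_T(x)=\sum_{t=1}^T\log(x\cdot r_t),\qquad \Phi(x)=x\cdot\mu+m(x)\cdot W_1-\tfrac12\|m(x)\|^2 .$$
Let $B_T=\mathbf E[\max_{\Delta_n}\Phi_T]$ and $B_\infty=\mathbf E[\max_{\Delta_n}\Phi]$, and let $\hat x$ be the maximizer of $\Phi$.

Consider the vectors $u$ that sum to zero and vanish outside the support of $\hat x$, with the Euclidean norm $\|m(u)\|$. For an orthonormal basis $(u_l)$ of this space, let $D=\sum_l\|\partial_{u_l}C(\hat x)\|_F^2$, where $\partial_u$ is the directional derivative.

**Theorem 4.** *As $T\to\infty$, we have $B_T=B_\infty+\Gamma/T+o(1/T)$, where*
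$$\Gamma=\mathbf E\Big[\tfrac14D-\tfrac12\mathbf{Tr}\,C(\hat x)-\tfrac14\|C(\hat x)\|_F^2\Big].$$

**Corollary 5.**

1. *Let $n=2$ and $v=\|a_1-a_2\|^2$, and let $p_0$ maximize $\mathbf E\,\Phi(p,1-p)$ over all real $p$. If $p_0\in[0,1]$, then $\Gamma<0$. For fixed $p_0\notin[0,1]$, we have $\Gamma>0$ once $v$ is large enough.*
2. *Take $n\ge3$ independent stocks with a common drift and a common volatility $\sigma$. Then $\Gamma>0$ for all sufficiently small $\sigma>0$. Hence $B_T$ attains its maximum at a finite $T$, and this maximum exceeds $B_\infty$.*

In the two-stock example of [HK15], $p_0=\sigma_2^2/(\sigma_1^2+\sigma_2^2)$, so the benchmark approaches its limit from below. A third stock can reverse this.

## 2 The Threshold for Independent Returns

### 2.1 Preliminaries

We need the first-order conditions for an optimal portfolio. They are standard (see [BC88] for $\gamma=1$), and Appendix A gives a proof.

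**Lemma 6.** *Let $R$ be one of the vectors $R_k$ or $R_h$. The maximum of $U_\gamma(x\cdot R)$ over $\Delta_n$ is attained. A portfolio $x$ attains it if and only if $S=x\cdot R$ is almost surely positive, $U_\gamma(S)$ is finite, and*
$$\mathbf E[R(i)S^{-\gamma}]\le\mathbf E[S^\beta]\quad\text{for all }i.\tag{1}$$
*In that case (1) is an equality whenever $x_i>0$.*

If $x$ is a single stock, changing the holding period raises both sides of (1) to the same positive power. So a stock that is optimal for one holding period is optimal for all of them, and then $g_\gamma$ is constant. This settles the dominant case of Theorems 1 and 2.

We also use the Loomis–Whitney inequality with its equality case [Fin92, Theorem 2.1].

**Lemma 7.** *Let $X_1,\dots,X_{k+1}$ be independent. For each $j$, let $F_j\ge0$ be a function of the variables other than $X_j$, with $0<\mathbf E F_j<\infty$. Then*
$$\mathbf E\prod_{j=1}^{k+1}F_j^{1/k}\le\prod_{j=1}^{k+1}(\mathbf EF_j)^{1/k}.$$
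*If equality holds, then $\prod_jF_j^{1/k}$ is almost surely of the form $\prod_t f_t(X_t)$.*

### 2.2 Proof of the threshold

*Proof.* **[Theorem 1, part 1]** Let $S$ be the return of an optimal portfolio for period $k$. Put $M=\mathbf E[S^\beta]=e^{\beta kg_\gamma(k)}$ and $Y=S^{-\gamma}/M$. Then $Y$ is a symmetric function of $r_1,\dots,r_k$, and (1) says that $\mathbf E[YR_k(i)]\le1$ for all $i$.

Now take $k+1$ days. Let $Y^{(j)}$ and $R^{(j)}$ denote $Y$ and $R_k$ evaluated on the days other than $j$, and define
$$Z=\prod_{j=1}^{k+1}\big(Y^{(j)}\big)^{1/k}.$$
Each day occurs in exactly $k$ of the subsets, so $ZR_{k+1}(i)=\prod_j(Y^{(j)}R^{(j)}(i))^{1/k}$. Lemma 7 gives
$$\mathbf E[ZR_{k+1}(i)]\le1\quad\text{for all }i.\tag{2}$$
Let $x'$ be optimal for period $k+1$, and let $S'=x'\cdot R_{k+1}$. By (2), $\mathbf E[ZS']\le1$.

If $\gamma=1$, Jensen's inequality gives
$$\mathbf E\log S'\le\log\mathbf E[ZS']-\mathbf E\log Z\le(k+1)g_1(k).\tag{3}$$
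If $\gamma<1$, then $\mathbf E[Y^{-\beta/\gamma}]=M^{1/\gamma}$. Hölder's inequality and a second use of Lemma 7 give
$$\mathbf E[S'^\beta]\le\mathbf E[ZS']^\beta\,\mathbf E[Z^{-\beta/\gamma}]^\gamma\le M^{(k+1)/k}.\tag{4}$$
In both cases $g_\gamma(k+1)\le g_\gamma(k)$.

Suppose that equality holds. Then $\mathbf E[ZS']=1$, so (2) is an equality for each $i$ with $x'_i>0$. By the equality case of Lemma 7 and by symmetry, the probability measure with density $ZR_{k+1}(i)$ has the form $\nu_i^{\otimes(k+1)}$.

The measure with density $ZS'$ also has the form $\nu^{\otimes(k+1)}$. For $\gamma=1$, equality in (3) forces $ZS'=1$. For $\gamma<1$, equality in (4) makes $ZS'$ proportional to $Z^{-\beta/\gamma}$, which is a product by Lemma 7. Therefore
$$\nu^{\otimes(k+1)}=\sum_ix_i'\,\nu_i^{\otimes(k+1)}.$$
For any event $A$, the marginals on one and two days give $\nu(A)=\sum_ix'_i\nu_i(A)$ and $\nu(A)^2=\sum_ix'_i\nu_i(A)^2$. So $\nu_i=\nu$ whenever $x'_i>0$. As $Z>0$, this means that $R_{k+1}(i)=S'$ almost surely. Stock $i$ alone is thus optimal for period $k+1$, and hence dominant. □

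*Proof.* **[Theorem 1, part 2]** Put $b=\gamma-1$, choose $K>4^{1+3/b}$, and let $\lambda=K^{-b}<\frac12$. Cash returns 1. On day $t$ the stock returns $K^{1-2N_t}$, where the numbers of crashes $N_t$ are i.i.d. Poisson with mean $\lambda$.

In two days there is a crash with probability $1-e^{-2\lambda}\ge\lambda$, and then no portfolio returns more than 1. Hence $\mathbf E[(x\cdot R_2)^{-b}]\ge\lambda$ for every $x$, and $g_\gamma(2)\le\frac12\log K$.

In three days the portfolio $x=(\frac12,\frac12)$ returns at least $K^3/2$ with no crash, at least $K/2$ with one crash, and at least $1/2$ in any case. Thus
$$\mathbf E[(x\cdot R_3)^{-b}]\le2^b\big(\lambda^3+3\lambda\cdot\lambda+\tfrac12(3\lambda)^2\big)\le2^{b+3}\lambda^2 .$$
It follows that $g_\gamma(3)\ge\frac23\log K-\frac13(1+\frac3b)\log2>\frac12\log K$. □

This stock is the exponential of a Lévy process, sampled daily. So Theorem 2 does not extend to all continuous-time markets with stationary independent increments.

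## 3 Every Risk Aversion in the Geometric Brownian Motion Model

### 3.1 Preliminaries

Let $\mathcal F_s$ be the history of $W$ up to time $s$. The first tool is Föllmer's formula [Föl85, Leh13], whose proof is recalled in Appendix B.

**Lemma 8.** *Let the probability measure $\nu$ have density $F(W_h)$ with respect to Wiener measure, where $F>0$ is smooth and $\nabla\log F$ is bounded. Let $v_s=\mathbf E_\nu[\nabla\log F(W_h)\mid\mathcal F_s]$. Then*
$$\mathbf E_\nu[W_h]=\int_0^h\mathbf E_\nu[v_s]\,ds,\qquad \mathbf E_\nu[\log F(W_h)]=\frac12\int_0^h\mathbf E_\nu\|v_s\|^2ds .$$

The second is the Brascamp–Lieb inequality [BL76, Theorem 4.1].

**Lemma 9.** *Let $Z\in\mathbb R^d$ have density proportional to $e^{-V}$, where $V$ is smooth and $\nabla^2V\succ0$. Then every bounded smooth $G$ satisfies*
$$\mathrm{Var}\,G(Z)\le\mathbf E\big[\nabla G(Z)^\top(\nabla^2V(Z))^{-1}\nabla G(Z)\big].$$

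### 3.2 Analysis

Fix $x$ and $h$, and let $S=x\cdot R_h$ and $u(x,h)=U_\gamma(S)$. By the end of the period, the portfolio's weights and volatility vector have drifted to
$$q_i=\frac{x_iR_h(i)}S,\qquad m=\sum_iq_ia_i .$$
As functions of $W_h$, we have $m=\nabla\log S$.

We define a joint law $\tilde{\mathbf P}$ for the path and a random stock $J$. The path has density $S^\beta/\mathbf E[S^\beta]$ with respect to Wiener measure, and given the path, $J=i$ with probability $q_i$. The two forecasts of $m$, without and with knowledge of $J$, are
$$m_s=\tilde{\mathbf E}[m\mid\mathcal F_s],\qquad m_s^J=\tilde{\mathbf E}[m\mid\mathcal F_s,J].$$

*Proof.* **[Theorem 2]** Assume that no stock is dominant. The value of an untouched portfolio satisfies $dS/S=(q\cdot\mu)\,ds+m\cdot dW$, with $q$ and $m$ taken at the current time. Itô's lemma for $S^\beta$, or for $\log S$, gives
$$\partial_hu(x,h)=\tilde{\mathbf E}\big[\mu_J-\tfrac\gamma2\|m\|^2\big],\tag{5}$$
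which is continuous in $(x,h)$.

Now let $x$ be optimal for $h$. Lemma 10 below shows that
$$u-h\,\partial_hu=\frac\gamma2\int_0^h\Big(\gamma\,\tilde{\mathbf E}\|m-m_s^J\|^2-(\gamma-1)\,\tilde{\mathbf E}\|m-m_s\|^2\Big)ds.\tag{6}$$
We claim that the integrand is positive for $s<h$.

First, $m$ is not a constant function of $W_h$. Its Jacobian is the covariance of the $a_i$ under the weights $q$. If this vanished, all stocks held by $x$ would share one volatility vector. The one with the largest drift would then be at least as good as $x$, and so dominant. Given $\mathcal F_s$ and $J$, the law of $W_h$ has full support. So both expectations in (6) are positive, which proves the claim for $\gamma\le1$.

For $\gamma>1$, condition on $\mathcal F_s$. The pair $(W_h,J)$ then has the law in Lemma 11 below, with
$$b=\gamma-1,\quad\tau=h-s,\quad z_0=W_s,\quad c_i=x_ie^{(\mu_i-\|a_i\|^2/2)h}.$$
Applying that lemma to each coordinate of $m$ and averaging gives
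$$\tilde{\mathbf E}\|m-m_s^J\|^2\ge\frac{b'}{1+b'}\,\tilde{\mathbf E}\|m-m_s\|^2>\frac{\gamma-1}\gamma\,\tilde{\mathbf E}\|m-m_s\|^2 .$$
The claim follows. Thus $\partial_hu(x,h)<g_\gamma(h)$ at every optimal $x$.

Finally, consider the continuous function $u^*(h)=\max_xu(x,h)$. Let $h_j\downarrow h$ realize its upper right derivative, and let $x^j$ be optimal for $h_j$. Along a subsequence, $x^j$ converges to a portfolio $x$ that is optimal for $h$, and
$$u^*(h_j)-u^*(h)\le u(x^j,h_j)-u(x^j,h)=(h_j-h)\big(\partial_hu(x,h)+o(1)\big).$$
So the upper right derivative of $u^*$ is less than $u^*(h)/h$, and that of $g_\gamma(h)=u^*(h)/h$ is negative at every $h$. A continuous function with this property is strictly decreasing. □

**Lemma 10.** *If $x$ is optimal for $h$, then (6) holds.*

*Proof.* Apply Lemma 8 to the law of the path under $\tilde{\mathbf P}$. Here $\log F=\beta(\log S-u)$ and $v_s=\beta m_s$, so
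$$\tilde{\mathbf E}\log S=u+\frac\beta2\int_0^h\tilde{\mathbf E}\|m_s\|^2ds.\tag{7}$$
For $\beta=0$ this is the definition of $u$.

Optimality enters through Lemma 6, which gives $\tilde{\mathbf P}(J=i)=x_i$. Given $J=i$, the path therefore has density $R_h(i)S^{-\gamma}e^{-\beta u}$, with logarithmic gradient $a_i-\gamma m$. Applying both parts of Lemma 8 to these conditional laws and averaging over $J$, we get
$$\tilde{\mathbf E}\log R_h(J)=h\,\tilde{\mathbf E}\big[\mu_J-\tfrac12\|a_J\|^2\big]+\int_0^h\tilde{\mathbf E}\big[a_J\cdot(a_J-\gamma m_s^J)\big]ds,$$
$$\tilde{\mathbf E}\log R_h(J)-\gamma\tilde{\mathbf E}\log S-\beta u=\frac12\int_0^h\tilde{\mathbf E}\|a_J-\gamma m_s^J\|^2ds .$$
When we subtract, all terms containing $a_J$ cancel. Using (7) and $\beta+\gamma=1$,
$$u=h\,\tilde{\mathbf E}\mu_J-\frac\gamma2\int_0^h\Big(\gamma\tilde{\mathbf E}\|m_s^J\|^2+\beta\tilde{\mathbf E}\|m_s\|^2\Big)ds .$$
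Subtract $h$ times (5), writing $\|m\|^2=\gamma\|m\|^2+\beta\|m\|^2$. Since $\tilde{\mathbf E}\|m\|^2-\tilde{\mathbf E}\|m_s\|^2=\tilde{\mathbf E}\|m-m_s\|^2$, and likewise for $m_s^J$, the result is (6). □

**Lemma 11.** *Let $f(z)=\log\sum_ic_ie^{a_i\cdot z}$, where the $c_i\ge0$ are not all zero, and let $b,\tau>0$. Suppose that $Z$ has density proportional to $\exp(-bf(z)-\|z-z_0\|^2/2\tau)$, and that $\Pr[J=i\mid Z]=c_ie^{a_i\cdot Z-f(Z)}$. Put $\kappa=1+\max_i\|a_i\|^2$ and $b'=b+1/(\kappa\tau)$. Then every bounded measurable $\psi$ satisfies*
$$\mathbf E\,\mathrm{Var}(\psi(Z)\mid J)\ge\frac{b'}{1+b'}\,\mathrm{Var}\,\psi(Z).$$

*Proof.* Let $\phi(J)=\mathbf E[\psi(Z)\mid J]$ and $G(z)=\mathbf E[\phi(J)\mid Z=z]$. Differentiation gives
$$\nabla G(z)=\mathrm{Cov}(\phi(J),a_J\mid z),\qquad\nabla^2f(z)=\mathrm{Cov}(a_J\mid z)\preceq\kappa I .$$
Hence $H=b\nabla^2f+I/\tau\succeq b'\nabla^2f$, and
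$$\begin{aligned}\nabla G^\top H^{-1}\nabla G&=\sup_w\big(2w\cdot\nabla G-w^\top Hw\big)\\&\le\sup_w\big(2\,\mathrm{Cov}(\phi,w\cdot a_J\mid z)-b'\,\mathrm{Var}(w\cdot a_J\mid z)\big)\le\frac{\mathrm{Var}(\phi\mid z)}{b'}.\end{aligned}$$
Lemma 9 now gives $b'\,\mathrm{Var}\,G\le\mathbf E\,\mathrm{Var}(\phi\mid Z)=\mathrm{Var}\,\phi-\mathrm{Var}\,G$. Moreover, $\mathrm{Var}\,\phi=\mathrm{Cov}(\phi,\psi)=\mathrm{Cov}(G,\psi)$. By Cauchy–Schwarz,
$$(\mathrm{Var}\,\phi)^2\le\mathrm{Var}\,G\cdot\mathrm{Var}\,\psi\le\frac{\mathrm{Var}\,\phi\cdot\mathrm{Var}\,\psi}{1+b'}.$$
So $\mathrm{Var}\,\phi\le\mathrm{Var}\,\psi/(1+b')$. The lemma follows because $\mathbf E\,\mathrm{Var}(\psi\mid J)=\mathrm{Var}\,\psi-\mathrm{Var}\,\phi$. □

*Proof.* **[Corollary 3]** By Theorems 1 and 2, it suffices to recall why the growth rate equals $g_1$ (see [AC88, Cov91]). The log-optimal CRP grows at rate $g_1$ by the strong law of large numbers. Sublinear regret makes the algorithm grow at least as fast. By (1), the ratio of the algorithm's wealth to that of this CRP is a nonnegative supermartingale. It is therefore almost surely bounded, so the algorithm grows no faster. □

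## 4 The Best Portfolio in Hindsight

Write $A\bullet B=\mathbf{Tr}(AB)$, and let
$$\xi_t=W_{t/T}-W_{(t-1)/T}-W_1/T,\qquad V=\sum_{t=1}^T\xi_t\xi_t^\top .$$
The family $(\xi_t)$ is independent of $W_1$, and so of $\hat x$. The matrix $TV$ is Wishart with $T-1$ degrees of freedom. For a fixed symmetric matrix $M$, it follows that
$$\mathbf E[M\bullet(V-I)]=-\frac{\mathbf{Tr}M}T,\qquad\mathbf E\big[(M\bullet(V-I))^2\big]=\frac{2(T-1)\|M\|_F^2+(\mathbf{Tr}M)^2}{T^2}.\tag{8}$$

In this section $\mathbf E_x$ and $\mathrm{Var}_x$ refer to a stock $J$ drawn from $x$, with the path held fixed. We put $\bar a=a_J-m(x)$, and note that $\partial_i\Phi(x)=\mu_i+a_i\cdot(W_1-m(x))$. A random function on $\Delta_n$ is called $O_*(T^{-\alpha})$ if its $C^1$ norm is $O(T^{-\alpha})$ in $L^p$ for every finite $p$.

*Proof.* **[Theorem 4]** Lemma 12 below gives
$$\begin{aligned}\Phi_T(x)-\Phi(x)={}&\frac12C(x)\bullet(V-I)+\frac16\sum_t\mathbf E_x(\bar a\cdot\xi_t)^3\\&+\frac1T\Big(\frac12\mathrm{Var}_x\big(\partial_J\Phi(x)\big)-\frac14\|C(x)\|_F^2\Big)+O_*(T^{-3/2}),\end{aligned}\tag{9}$$
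where the first term is $O_*(T^{-1/2})$ and the others are $O_*(T^{-1})$.

We first evaluate (9) at $\hat x$. The variance term vanishes, since $\partial_i\Phi(\hat x)$ is constant on the support of $\hat x$. The cubic term has mean zero by the symmetry $\xi\mapsto-\xi$. By (8),
$$\mathbf E\,\Phi_T(\hat x)=B_\infty-\frac1T\,\mathbf E\Big[\frac12\mathbf{Tr}\,C(\hat x)+\frac14\|C(\hat x)\|_F^2\Big]+O(T^{-3/2}).$$
It remains to show that the gain from reoptimizing, $G_T=\max\Phi_T-\Phi_T(\hat x)$, satisfies $T\,\mathbf EG_T\to\frac14\mathbf ED$.

Optimality of $\hat x$ gives $\Phi(x)\le\Phi(\hat x)-\frac12\|m(x-\hat x)\|^2$ on $\Delta_n$, with equality on the smallest face containing $\hat x$. Let $L_T$ be the Lipschitz constant of $\Phi_T-\Phi$ in the norm $\|m(\cdot)\|$, and let $x^T$ maximize $\Phi_T$. Then
$$\|m(x^T-\hat x)\|\le2L_T,\qquad0\le G_T\le\tfrac12L_T^2 .$$
Since $L_T=O(T^{-1/2})$ in every $L^p$, the variables $TG_T$ are uniformly integrable.

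Almost surely, $\partial_i\Phi(\hat x)$ is strictly smaller off the support of $\hat x$ than on it. Indeed, for a given support and a given $i$ outside it, equality confines $W_1$ to a hyperplane, by affine independence. Also $x^T\to\hat x$ and $\Phi_T\to\Phi$ in $C^1$, both in probability. So $x^T$ has the same support as $\hat x$ with probability tending to 1.

On that face, (9) and the fact that $C$ is quadratic give, uniformly in $u$,
$$\Phi_T(\hat x+u)-\Phi_T(\hat x)=-\tfrac12\|m(u)\|^2+\tfrac12\partial_uC(\hat x)\bullet(V-I)+O_P\big(T^{-1/2}\|u\|^2+T^{-1}\|u\|\big).$$
The maximizer of the first two terms is $O_P(T^{-1/2})$, so it is feasible with probability tending to 1. The vector $x^T-\hat x$ has the same order. Consequently
$$G_T=\frac18\sum_l\big(\partial_{u_l}C(\hat x)\bullet(V-I)\big)^2+o_P(1/T).$$
The sum, multiplied by $T$, is also uniformly integrable. Taking expectations with (8) yields $T\,\mathbf EG_T\to\frac14\mathbf ED$. □

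**Lemma 12.** *Expansion (9) holds, with the stated orders for its terms.*

*Proof.* Let $c_i=\mu_i-\frac12\|a_i\|^2+a_i\cdot W_1$. Then $\log(x\cdot r_t)=\log\mathbf E_xe^{Y_t}$, where $Y_t=a_J\cdot\xi_t+c_J/T$. By Taylor's theorem this equals $\sum_{j\le4}\kappa_j(Y_t)/j!$ plus a remainder, where $\kappa_j$ is the $j$th cumulant under $\mathbf E_x$.

The remainder is an integral of fifth cumulants under weights proportional to $x_ir_t(i)^\theta$, for $0\le\theta\le1$. Its $C^1$ norm is therefore $O(y^5e^{2y})$, where $y=\max_i|\log r_t(i)|$. These remainders sum to $O_*(T^{-3/2})$.

Write $\xi_t=(\zeta_t-\bar\zeta)/\sqrt T$, where the $\zeta_t$ are i.i.d. standard Gaussian vectors with average $\bar\zeta$. Then $\sum_t\xi_t=0$. Moment bounds for sums of independent centered variables give, in every $L^p$,
$$V-I=O(T^{-1/2}),\qquad\sum_t\xi_t^{\otimes3}=O(T^{-1}),\qquad\sum_t\xi_t^{\otimes4}=\tfrac1T\mathbf E\zeta_1^{\otimes4}+O(T^{-3/2}).$$
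This proves the stated orders, and also that
$$\begin{aligned}\sum_t\kappa_1(Y_t)&=x\cdot c,\\ \sum_t\kappa_2(Y_t)&=C\bullet V+\tfrac1T\mathrm{Var}_x(c_J),\\ \sum_t\kappa_3(Y_t)&=\sum_t\mathbf E_x(\bar a\cdot\xi_t)^3+\tfrac3T\mathrm{Cov}_x(c_J,\|\bar a\|^2)+O_*(T^{-3/2}),\\ \sum_t\kappa_4(Y_t)&=\tfrac3T\big(\mathrm{Var}_x(\|\bar a\|^2)-2\|C\|_F^2\big)+O_*(T^{-3/2}).\end{aligned}$$
Add these with weights $1/j!$, and use $\Phi=x\cdot c+\frac12\mathbf{Tr}\,C$. The variance and covariance terms combine to $\frac1{2T}\mathrm{Var}_x(c_J+\frac12\|\bar a\|^2)$. Since $c_J+\frac12\|\bar a\|^2=\partial_J\Phi(x)+\frac12\|m(x)\|^2$, we obtain (9). □

*Proof.* **[Corollary 5]** *Two stocks.* The weight $\hat x_1$ is a $\mathcal N(p_0,1/v)$ variable clipped to $[0,1]$. Let $\rho$ be this normal density. At an interior weight $p$ we have $\mathbf{Tr}\,C=\|C\|_F=vp(1-p)$ and $D=v(1-2p)^2$, and the endpoints contribute nothing. With $w(p)=p^2(1-p)^2$, Theorem 4 becomes
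$$\Gamma=\int_0^1\Big(\frac v8w''-\frac{v^2}4w\Big)\rho\,dp .$$
Integrate by parts, using $w'(0)=w'(1)=0$ and $\rho'=-v(p-p_0)\rho$. The result is
$$\Gamma=-\frac{v^2}4\int_0^1\Big(\frac{p_0}p+\frac{1-p_0}{1-p}-1\Big)w\rho\,dp.\tag{10}$$
For $p_0\in[0,1]$ the bracket is positive, so $\Gamma<0$. For $p_0<0$ it is negative on some interval $(0,\varepsilon)$. As $v\to\infty$, the density $\rho$ is exponentially smaller on $[\varepsilon,1]$ than on $(0,\varepsilon/2)$, so eventually $\Gamma>0$. The case $p_0>1$ is symmetric.

*Three or more stocks.* Here $a_i=\sigma e_i$, and $\hat x$ is the Euclidean projection of $W_1/\sigma$ onto $\Delta_n$. We split $\Gamma$ according to the support $A$ of $\hat x$. Let $N=|A|$, let $\bar W$ be the average of $W_1(i)$ over $A$, and put
$$X_i=\frac1N+\frac{W_1(i)-\bar W}\sigma\qquad(i\in A).$$
The support is $A$ exactly when all $X_i>0$ and $W_1(j)\le\bar W-\sigma/N$ for all $j\notin A$. In that case $\hat x=X$. The second condition is independent of $X$, and its probability has a positive limit as $\sigma\to0$. On the face, $X$ has density $(\sigma/\sqrt{2\pi})^{N-1}(1+O(\sigma^2))$.

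We have $\partial_uC(x)=\sigma^2(\mathrm{diag}(u)-ux^\top-xu^\top)$. Put $s=\|\hat x\|^2$. Summing over an orthonormal basis for the norm $\sigma\|u\|$ gives
$$D=\sigma^2\Big(N-5+\frac2N+2Ns\Big),\qquad\mathbf{Tr}\,C=\sigma^2(1-s),\qquad\|C\|_F^2\le\sigma^4 .$$

- Supports with $N=1$ contribute nothing.
- A support with $N=2$ contributes a probability times (10), with $v=2\sigma^2$ and $p_0=\frac12$. This is $O(\sigma^5)$.
- For $N=3$, the integrand of $\Gamma$ is $\sigma^2(2s-\frac56)+O(\sigma^4)$. The average of $s$ over the triangle is $\frac12$, so the integrand has average $\sigma^2/6+O(\sigma^4)$.
- A support with $N\ge4$ contributes $O(\sigma^{N+1})=O(\sigma^5)$.

Hence $\Gamma/\sigma^4$ has a positive limit as $\sigma\to0$. When $\Gamma>0$, the sequence $B_T$ converges to $B_\infty$ and eventually exceeds it, so it attains its maximum at a finite $T$. □

## 5 Conclusions

Among investors with constant relative risk aversion, the logarithmic one is the most risk averse for whom more frequent trading never hurts in an i.i.d. market. Under GBM it never hurts any of them. This supplies the monotonicity that makes frequency-independent regret bounds useful. Over a year with $T$ periods, the expected log-wealth of an online algorithm lies between $g_1(1/T)-\mathbf E[\mathrm{Regret}]$ and $g_1(1/T)$, and $g_1(1/T)$ is non-decreasing in $T$. The best CRP in hindsight has no such property, so its wealth is an unreliable guide to how often one should trade.

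**Open questions:** For two stocks with $p_0\in[0,1]$, we have determined only the sign of the leading correction to $B_T$. Is $B_T$ increasing at every $T$? And for which Lévy processes, besides Brownian motion, does Theorem 2 hold when $\gamma>1$?

## A Proof of the First-Order Conditions

*Proof.* **[Lemma 6]** Let $\varphi(s)=s^\beta/\beta$, or $\log s$ if $\beta=0$. We are maximizing $\mathbf E\varphi(x\cdot R)$. This is finite at the uniform portfolio. It is upper semicontinuous by Fatou's lemma, since $\varphi(x\cdot R)\le\varphi(\|R\|_1)$. So a maximizer $x$ exists and has finite value.

For $y\in\Delta_n$, consider the quotient
$$\frac{\varphi((1-\varepsilon)S+\varepsilon\,y\cdot R)-\varphi(S)}\varepsilon .$$
It is integrable at $\varepsilon=\frac12$, increases as $\varepsilon\downarrow0$, and has nonpositive mean. By monotone convergence its limit has nonpositive mean. For uniform $y$ the limit is $+\infty$ on $\{S=0\}$, so $S>0$ almost surely. For $y=e_i$ the limit is $S^{-\gamma}(R(i)-S)$, which gives (1).

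The converse follows from $\varphi(y\cdot R)\le\varphi(S)+S^{-\gamma}(y\cdot R-S)$. Finally, averaging (1) with weights $x_i$ gives an identity, so (1) is tight whenever $x_i>0$. □

## B Proof of the Entropy Formula

*Proof.* **[Lemma 8]** Let $(P_s)$ be the heat semigroup. The density process of $\nu$ is $M_s=P_{h-s}F(W_s)$, and Itô's lemma gives
$$dM_s=(P_{h-s}\nabla F)(W_s)\cdot dW_s=M_s\,v_s\cdot dW_s .$$
The process $v$ is bounded. By Girsanov's theorem, $\tilde W_s=W_s-\int_0^sv_t\,dt$ is a Brownian motion under $\nu$, and
$$\log F(W_h)=\int_0^hv_s\cdot d\tilde W_s+\frac12\int_0^h\|v_s\|^2ds .$$
Taking expectations under $\nu$ of $\tilde W_h$ and of this identity proves both formulas. □
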